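# Separable Measurements and a Square-Root Barrier for the PPT Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for adaptive single-copy measurements can be proved by passing to the larger class of positive-partial-transpose (PPT) measurements. For purity and product testing, this relaxation was recently shown to give the optimal sample complexity $\Theta(\sqrt d)$. We ask whether it remains tight for the other spectral properties of a state, and show that it does not. Every unitarily invariant test on a constant number of copies can be simulated with $O(\sqrt d)$ copies by a measurement whose effects are fully separable. For the moments $\operatorname{tr}\rho^k$, this is a polynomial advantage over all adaptive single-copy protocols for every $k\ge3$, and the advantage approaches quadratic as $k$ grows. We also prove single-copy lower bounds beyond $\sqrt d$ for testing whether a state has rank at most $r$. Together, these results show that the relaxation is tight for rank testing only when $r=1$.

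---

*Introduction.—* A few jointly measured copies of a $d$-dimensional state suffice to estimate its low moments or to test whether it has small rank [1]. When the copies are measured one after another, even purity testing takes $\Omega(\sqrt d)$ samples [2]. Such bounds must account for every way of adapting later measurements to earlier outcomes, and this is usually the hard part of the proof.

Harrow [3] avoided the difficulty by retaining a single feature of these protocols: their effects stay positive under partial transposition of any set of copies. Akresh and Beckey [4] found that this PPT condition alone yields the optimal $\Omega(\sqrt d)$ bounds for purity and product testing, and suggested that it might give sharp bounds widely. With Leditzky, they extended the $\Omega(\sqrt d)$ bound to every nontrivial unitarily invariant property, including low rank [5].

Is the same value $\sqrt d$ appearing for all these properties because the analysis is uniform, or because the relaxation cannot tell them apart? Single-copy protocols certainly can. Liu [6] showed that they need $\Theta(d^{2/3})$ samples for $\operatorname{tr}\rho^3$, and nearly $d$ samples for high moments.

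We show that the relaxation cannot. If a nontrivial unitarily invariant property is testable with a constant number of copies, its PPT sample complexity is $\Theta(\sqrt d)$. Bound entanglement plays no role, since our measurements are separable across the copies.

Separable measurements have been known to outperform local operations and classical communication (LOCC) since the domino states of Bennett *et al.* [7]. Gaps between restricted measurement classes also occur in binary and many-copy discrimination [8, 9]. Closest to our construction is a PPT measurement in Ref. [5, App. A.3] whose coefficient on a 3-cycle has order $1/d$ rather than $1/d^2$. To our knowledge, no polynomial gap between separable and adaptive single-copy sample complexity was known for a spectral problem. Our construction uses only a covering of basis strings by boxes and a second-moment count.

*Property Testing and Separable Measurements.—* An $\varepsilon$-tester accepts every state having the property, and rejects every state at trace distance at least $\varepsilon$ from it, each with probability at least $2/3$. The property is *nontrivial* if both kinds of state exist.

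A measurement on $(\mathbb C^d)^{\otimes n}$ is *separable* if every effect is a sum of operators $E_1\otimes\cdots\otimes E_n$ with $E_i\succeq0$. This class is closed under random mixing, tensor products and classical postprocessing. An *adaptive single-copy* protocol measures each copy once, with a POVM that may depend on earlier outcomes. For two-outcome measurements,
$$
\text{adaptive single-copy}\subset\mathrm{LOCC}\subset\text{SEP-BOTH}\subset\text{PPT-BOTH},
$$
where BOTH means that the condition is imposed on both effects.

We compare our measurements with two known results. First, if $\omega_0,\omega_1$ are $n$-copy states commuting with every $U^{\otimes n}$, then every PPT-BOTH measurement $\{M,\mathbb I-M\}$ satisfies [5, Thm. IV.1]
$$
|\operatorname{tr}[M(\omega_0-\omega_1)]|\le \frac{3n(n-1)}{2d}.\tag{1}
$$
Applied to two Haar orbits, this gives the $\Omega(\sqrt d)$ bound for nontrivial invariant properties. Second, for fixed $k\ge2$ and sufficiently small constant error, the adaptive single-copy complexity of estimating $\operatorname{tr}\rho^k$ is [6, Thm. 1]
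$$
\Theta\big(d^{h/(h+1)}\big),\qquad h=\lceil\log_2k\rceil.\tag{2}
$$

*Invariant Properties.—* Our first result needs only invariance under local unitaries. Write $\mathbb C^d=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_q}$, and call a property or a $k$-copy observable *invariant* if it is unchanged when the same $U_1\otimes\cdots\otimes U_q$ acts on every copy. The case $q=1$ is unitary invariance. Separability always refers to the division into copies.

**Theorem 1 (separable simulation).** *Let $O$ be an invariant Hermitian operator on $k$ copies with $\|O\|\le1$. There is a separable measurement on $\lceil k\sqrt d\,\rceil$ copies whose real-valued outcome $Y$ satisfies, for every state $\rho$,*
$$
\mathbb E\,Y=\operatorname{tr}[O\rho^{\otimes k}],\qquad \mathbb E\,Y^2\le C_{k,q},
$$
*where $C_{k,q}$ does not depend on the dimensions. Consequently, every invariant property with a $k$-copy $\varepsilon$-tester has a SEP-BOTH $\varepsilon$-tester using $O_{k,q}(\sqrt d)$ copies.*

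For $q=1$, this matches Eq. (1) for every nontrivial property testable with a constant number of copies. For $q=2$, it covers the partial-transpose moments of a bipartite state.

The proof is in the End Matter, but the idea is visible in $\operatorname{tr}\rho^3=\sum_{a,b,c}\rho_{ab}\rho_{bc}\rho_{ca}$. For distinct labels, the summand is a coherence inside the box
$$
\{a,b\}\times\{b,c\}\times\{c,a\}.
$$
The box spans three qubits, so a product measurement on it detects this coherence with constant strength. Two of its eight strings have distinct labels, and six have one repeated label. None has a triple collision, the rare event that costs $d^{2/3}$ samples in a random basis [10].

Place the box at any three of $n$ positions and fix the labels elsewhere. We call the result a *tile*. When $n\approx\sqrt d$, a typical string has $O(1)$ collisions. It lies in $O(n^3)$ tiles through three distinct labels. It lies in $O(nd)$ more through a collision, a third position and an unseen label. These counts balance at $n=\sqrt d$, so the tiles fit under the identity with weights of order $n^{-3}$. Summing over the roughly $n^3$ placements gives a signal of constant size.

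Weighted tilings of this kind are the feasible solutions of the partition bound in communication complexity [11]. A resemblance between separable measurements and rectangle partitions was already noted in Ref. [7].

Running many tilings in parallel improves the dependence on accuracy.

**Proposition 2 (all moments at the purity rate).** *For every $k\ge2$ and $0<\varepsilon<1$, a separable measurement on $O_k(\sqrt d/\varepsilon+1/\varepsilon^2)$ copies estimates $\operatorname{tr}\rho^k$ to additive error $\varepsilon$ with probability at least $2/3$.*

This is the rate that single-copy protocols achieve for $k=2$ [12]. At small constant error, the separable and PPT complexities of every moment are therefore $\Theta(\sqrt d)$. By Eq. (2), the relaxation loses a factor $d^{1/6}$ at $k=3$, and the exponent of the loss tends to $1/2$ as $k\to\infty$.

*Rank Testing.—* We now return to the problem of Ref. [4]. Purity testing is the case $r=1$ of testing whether $\operatorname{rank}\rho\le r$, which takes $O(r^2/\varepsilon)$ copies with unrestricted measurements [1]. For fixed $r$, the best single-copy lower bound we know of is the $\Omega(\sqrt d)$ of Ref. [5]. The hard states behind Eq. (2) do not apply here, because they all satisfy $\rho\succeq\mathbb I/2d$.

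**Theorem 3 (rank testing).** *Fix $r\ge1$ and $0<\varepsilon\le1/4$, and let $d\to\infty$.*

1. *The SEP-BOTH and PPT-BOTH complexities of $\varepsilon$-testing rank at most $r$ are $\Theta(\sqrt d)$.*
2. *If $r\ge2$, adaptive single-copy testers need $\Omega(d^{1/2+c})$ copies, where $c=10^{-4}$.*
3. *If $r\ge2^{4h+8}$ for an integer $h\ge3$, and $\varepsilon$ is small enough in terms of $r$, they need $\Omega(d^{1-2/(h+1)})$ copies.*

Thus purity is the only rank at which the relaxation is tight.

Part 1 follows from Theorem 1, Eq. (1) and the tester of Ref. [1]. Parts 2 and 3 are proved in the Supplemental Material. We follow Liu's strategy [6] of differentiating along a path of moment-matched Gaussian ensembles, and we use his martingale recursion for sums of matrix products. The new difficulty is that low-rank states give some outcomes very small likelihood. We handle this with a finite expansion of the derivative and a correlation inequality that controls inverse likelihoods.

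The exponents in Parts 2 and 3 are not claimed to be sharp, but Part 3 has the right form. The $(r+1)$th elementary symmetric polynomial of the spectrum vanishes at rank at most $r$, and is at least $\varepsilon^r/(r+1)!$ on $\varepsilon$-far states. Estimating the first $r+1$ moments by Eq. (2) therefore gives a tester. For large $r$ and small $\varepsilon$, the single-copy complexity is consequently $d^{1-\Theta(1/\log r)}$.

*Conclusion and outlook.—* For unitarily invariant properties testable with a constant number of copies, no argument valid against all separable measurements can prove a lower bound beyond $\sqrt d$. Purity testing sits exactly at this barrier, while higher moments and higher ranks lie polynomially above it.

Three questions remain. Our constants grow superexponentially with $k$, and we do not know whether $\mathrm{poly}(k)\sqrt d$ copies suffice. We also do not know whether Theorem 1 holds without invariance. Finally, both Eq. (2) and Theorem 3 concern protocols that measure each copy once. It is open where LOCC protocols that revisit copies fall between $\sqrt d$ and $d^{2/3}$ for the third moment.

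---

## End Matter

*Preliminaries.—* Label a product basis of $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_q}$ by $[d]$. Our measurements first apply the same $U=U_1\otimes\cdots\otimes U_q$ to every copy, with independent Haar factors. Put $\sigma=U\rho U^\dagger$ and $p_a=\langle a|\sigma|a\rangle$, and write $p(u)=\prod_ip_{u_i}$ for a string $u$.

The $m$-copy Haar average of a pure state is the normalized symmetric projector. Hence
$$
\mathbb E_U\,p_a^m\le\prod_{l=1}^q\binom{d_l+m-1}{m}^{-1}\le (m!)^qd^{-m}.
$$
By Hölder's inequality, every string $u$ of length $m\le2k$ satisfies
$$
\mathbb E_U\,p(u)\le\kappa\,d^{-m},\qquad\kappa:=((2k)!)^q.\tag{3}
$$

We also need an overlap bound. Let $|J|\le k$, and let $J'$ be a random set containing any $i$ given elements with probability at most $(k/n)^i$. Expanding $(1+y)^{|J\cap J'|}$ over subsets of $J$ gives
$$
\mathbb E\,y^{|J\cap J'|}\le(1+ky/n)^k\qquad(y>0).\tag{4}
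$$

*Invariant Properties.—* Let $R$ be any permutation of the set $[d]^k$, identified with the matrix $R|x\rangle=|Rx\rangle$, and let $|\zeta|=1$. For $S\subseteq[k]$, the *hybrid* $x^S$ agrees with $Rx$ on $S$ and with $x$ elsewhere. Let $\Pi_x$ project onto the span of the hybrids of $x$, and set
$$
H_x=\tfrac12\big(\zeta|Rx\rangle\langle x|+\bar\zeta|x\rangle\langle Rx|\big).
$$
Then $\sum_xH_x=\frac12(\zeta R+\bar\zeta R^\dagger)$. The next lemma is the familiar local decomposition of a GHZ coherence (cf. Ref. [13]).

**Lemma 4.** *The operators $\Pi_x\pm H_x$ are separable.*

*Proof.* Write $y=Rx$. If $y=x$, both are nonnegative multiples of $|x\rangle\langle x|$. Otherwise, put $X_i=z_i|y_i\rangle\langle x_i|+\bar z_i|x_i\rangle\langle y_i|$ where $x_i\ne y_i$, and $X_i=|x_i\rangle\langle x_i|$ elsewhere. Choose the phases $z_i$ uniformly subject to $\prod z_i=\zeta$. Every term of $\bigotimes X_i$ containing both a $z_i$ and a $\bar z_j$ averages to zero, so $\mathbb E\bigotimes X_i=2H_x$. Each operator $\Pi_x\pm\frac12\bigotimes X_i$ is diagonal and nonnegative in a product basis. ∎

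A *tile* is a triple $\mathcal T=(I,x,u)$. Here $I$ is one of the $N=n!/(n-k)!$ ordered $k$-tuples of distinct positions, $x\in[d]^k$, and $u$ is a string on the remaining positions. The tile *contains* the strings that equal a hybrid of $x$ on $I$ and equal $u$ elsewhere. Let $\deg(s)$ count the tiles containing $s$, and put
$$
K_{\mathcal T}=\max_{s\in\mathcal T}\deg(s),\qquad
E_{\mathcal T,\pm}=\frac{1}{2K_{\mathcal T}}(\Pi_x\pm H_x)_I\otimes|u\rangle\langle u|.
$$
Dividing by the largest degree is the same device as in the Metropolis rule.

These effects are separable by Lemma 4. Their sum is diagonal, with entry $\sum_{\mathcal T\ni s}1/K_{\mathcal T}\le1$ at $s$. Its complement is therefore diagonal and nonnegative, hence separable, and completes a POVM. This *tile measurement* outputs $Y=\pm K_{\mathcal T}/N$ on outcome $(\mathcal T,\pm)$, and $Y=0$ on the complement.

**Lemma 5.** *The tile measurement satisfies*
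$$
\mathbb E[Y\mid U]=\operatorname{Re}\big(\zeta\operatorname{tr}[R\sigma^{\otimes k}]\big),\qquad
\mathbb E\,Y^2\le8^k\kappa\,\big(1+k\sqrt d/n\big)^k.
$$

*Proof.* We have $K_{\mathcal T}(E_{\mathcal T,+}-E_{\mathcal T,-})=(H_x)_I\otimes|u\rangle\langle u|$. Summing over tiles gives the mean. Similarly,
$$
\mathbb E[Y^2\mid U]=\frac1{N^2}\sum_{I,x,u}K_{(I,x,u)}\operatorname{tr}[\Pi_x\sigma^{\otimes k}]\,p(u).
$$
Now $\operatorname{tr}[\Pi_x\sigma^{\otimes k}]\le\sum_{S_0}p(x^{S_0})$. Also, $K_{(I,x,u)}$ is at most the number of tuples $(S,I',x',S')$ for which the string with $x^S$ on $I$ and $u$ elsewhere reads $(x')^{S'}$ on $I'$.

Fix $I,I',S,S'$ and let $j=|I\cap I'|$. Call $(x,x')$ *compatible* if $x^S$ placed on $I$ and $(x')^{S'}$ placed on $I'$ agree at the $j$ shared positions. For a compatible pair, the condition prescribes $k-j$ entries of $u$. Summing over $u$ leaves a monomial of degree $2k-j$ in the $p_a$. By Eq. (3),
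$$
\mathbb E\,Y^2\le2^k\kappa\ \mathbb E_{I,I'}\sum_{S,S'}\ \sum_{(x,x')\text{ compatible}}d^{\,j-2k},\tag{5}
$$
where $I$ and $I'$ are independent and uniform.

Given $x$, compatibility prescribes $j$ coordinates of $(x')^{S'}$. At least $j/2$ of these are coordinates of $x'$, or at least $j/2$ are coordinates of $Rx'$. Since $R$ is a bijection, at most $d^{k-j/2}$ strings $x'$ qualify in either case. Thus $\mathbb E\,Y^2\le8^k\kappa\,\mathbb E\,d^{j/2}$, and Eq. (4) finishes the proof. ∎

*Proof of Theorem 1.* By Schur–Weyl duality, $O=\sum_Rc_RR$, where $R=P_{d_1}(\pi_1)\otimes\cdots\otimes P_{d_q}(\pi_q)$ permutes the $k$ copies of each subsystem. Each such $R$ is invariant and permutes $[d]^k$.

The coefficients can be bounded independently of the dimensions. In the normalized Hilbert–Schmidt inner product, the Gram matrix of these operators is $G=\bigotimes_lG_{d_l}$. The $k!\times k!$ matrix $G_D$ tends to the identity as $D\to\infty$, so its pseudoinverse is bounded uniformly over all $D\ge1$. We may take $c=G^+b$, where $b_R=d^{-k}\operatorname{tr}[R^\dagger O]$ has modulus at most one. Hence $\|c\|_1=O_{k,q}(1)$.

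Draw $R$ with probability $|c_R|/\|c\|_1$, run the tile measurement with $\zeta=c_R/|c_R|$, and multiply its output by $\|c\|_1$. By Lemma 5 and invariance, the mean is $\operatorname{tr}[O\rho^{\otimes k}]$. For $n\ge k\sqrt d$, the second moment is at most $16^k\kappa\|c\|_1^2$.

Finally, averaging the accepting effect of a tester for an invariant property over $U$ gives an invariant tester $O$. A constant number of repetitions estimates its acceptance probability within $1/7$, with probability at least $2/3$. We accept if the estimate exceeds $1/2$. ∎

*Moment Estimation.—* To prove Proposition 2, take $q=1$, $\zeta=1$, and let $R$ be the cyclic shift. Fix an integer $B\le d$ and let $n=\lceil k\sqrt{dB}\,\rceil$. We construct an unbiased estimator with variance $O_k(1/B)$.

Color the labels independently and uniformly with $B$ colors. Let $|x|$ count the distinct labels of $x$. Put $w_x=B^{|x|-1}$ if these labels share a color and $w_x=0$ otherwise, so that $\mathbb E\,w_x=1$.

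Measure the color of each copy. On the copies of color $b$, perform the tile measurement whose alphabet is the set of labels of color $b$. This is well defined because hybrids of $x$ use only labels of $x$. Output $Y_b=\pm w_xK_{\mathcal T}/N$ or zero, still with $N=n!/(n-k)!$, and let $Y=\sum_bY_b$. The whole measurement is separable.

Condition on $U$ and the coloring. Summing over outcomes as in Lemma 5 gives
$$
\mathbb E\,Y_b=f_b:=\sum_{x\text{ of color }b}w_x\operatorname{tr}[H_x\sigma^{\otimes k}],\qquad
\mathbb E\,Y_bY_{b'}=\gamma f_bf_{b'}\quad(b\ne b'),
$$
where $\gamma=\Pr[I\cap I'=\emptyset]\in[0,1]$. With $f=\sum_bf_b$, the cross terms total at most $f^2$. The conditional variance of $Y$ is therefore at most $\sum_b\mathbb E\,Y_b^2$.

The derivation of Eq. (5) bounds this sum, with two changes. Each pair $(x,x')$ carries the factor $w_x^2\le B^{2k-2}$, and it contributes only if all its labels share a color. For a pair with $m$ distinct labels, this has probability $B^{1-m}$, and there are $O_k(d^m)$ such pairs. Compatibility forces at least $j/2$ entries of $x'$ to repeat labels of $x$, so $m\le2k-j/2$. Averaging over $U$ and the coloring, and using $B\le d$ and Eq. (4), we obtain
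$$
\sum_b\mathbb E\,Y_b^2\le C_k\,\mathbb E\Big[d^{\,j-2k}B^{2k-1}(d/B)^{2k-j/2}\Big]
=\frac{C_k}B\,\mathbb E\,(dB)^{j/2}=O_k(1/B).
$$

It remains to control $f$. For every $U$, its mean over colorings is $\operatorname{tr}\rho^k$. If $x$ and $x'$ share $i$ labels, then $\operatorname{Cov}(w_x,w_{x'})$ is zero for $i=0$ and $B^{i-1}-1$ otherwise. Moreover, $|\operatorname{tr}[H_x\sigma^{\otimes k}]|\le\sqrt{p(x)p(Rx)}=p(x)$. Apply Eq. (3), and then Eq. (4) to the label sets of uniform $x,x'$:
$$
\operatorname{Var}f\le\kappa\,\mathbb E_{x,x'}B^{i-1}\le\frac\kappa B(1+kB/d)^k=O_k(1/B).
$$

Thus $\operatorname{Var}Y=O_k(1/B)$. Choose $B=\Theta_k(\varepsilon^{-2})$ and apply Chebyshev's inequality. If $B>d$, first embed each copy in $\mathbb C^B$. In both cases $n=O_k(\sqrt d/\varepsilon+\varepsilon^{-2})$. ∎

---

## Supplemental Material

### Rank Testing Details

**Theorem 3, Parts 2 and 3 (restated).** *For fixed $r\ge2$ and $0<\varepsilon\le1/4$, adaptive single-copy rank testing needs $\Omega(d^{1/2+c})$ copies, with $c=10^{-4}$. If $r\ge2^{4h+8}$ for an integer $h\ge3$, and $\varepsilon$ is small enough in terms of $r$, it needs $\Omega(d^{1-2/(h+1)})$ copies.*

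Let $g_1,\dots,g_r\in\mathbb C^d$ be independent standard complex Gaussian vectors. For weights $\eta,\alpha_a\ge0$ with $s:=\eta+\sum_a\alpha_a>0$, define
$$
W=\eta\,\mathbb I+\sum_a\alpha_ag_ag_a^\dagger,\qquad T=\frac{\operatorname{tr}W}d,\qquad Z_j=\mathbb E_g\,T^j.
$$
Our ensemble draws $g$ from the Gaussian law reweighted by $T^n/Z_n$, and supplies $n$ copies of $W/(dT)$. Integration by parts in the Gamma variable $\|g_a\|^2$ gives $\mathbb E_g[\|g_a\|^2T^j]\le(d+j)Z_j$. Since $T$ and $T^j$ are positively correlated,
$$
sZ_j\le Z_{j+1}\le s(1+j/d)Z_j.\tag{6}
$$

When $\eta=0$, the state has rank at most $r$. In general, it has weight at least $\eta(1-r/d)/T$ outside every $r$-dimensional subspace, so it is at least that far from rank $r$. If $s=1$ and $n=o(d)$, Eq. (6) shows that the first two reweighted moments of $T$ tend to one. The distance is then at least $\eta-o(1)$ with probability $1-o(1)$.

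As usual [2], we may assume that a protocol distinguishing two fixed ensembles is deterministic and uses finite rank-one POVMs. Write the effects at any step as $d\mu_zv_z$, where the $v_z$ are rank-one projectors and $\sum_z\mu_zv_z=\mathbb I/d$. For a transcript with projectors $v=(v_1,\dots,v_n)$, put $\ell_i=\operatorname{tr}[v_iW]$ and $F=\prod_i\ell_i$. Let $P_\tau$ be the transcript law on the maximally mixed state. The law $P_{\eta,\alpha}$ on our ensemble satisfies
$$
P_{\eta,\alpha}(v)=P_\tau(v)\frac{\mathbb E_gF}{Z_n},\qquad
\sum_vP_\tau(v)\prod_{i\notin I}\ell_i=T^{n-|I|}\quad(I\subseteq[n]).\tag{7}
$$
The second identity follows by summing over outcomes from last to first.

We need one correlation inequality. Fix a transcript and an index $i$, and let $F'$ be a product of some of its factors $\ell_j$. The variables $y_a=g_a^\dagger v_ig_a$ are independent unit exponentials, and $\ell_i=\eta+\sum_a\alpha_ay_a$. The function $F'$ is a sum of squared moduli of holomorphic polynomials in $g$. In a basis diagonalizing $v_i$, distinct monomials remain orthogonal conditionally on $y$, by phase invariance. Hence $\mathbb E_g[F'\mid y]$ is a polynomial with nonnegative coefficients. Harris's inequality [14], that increasing functions of independent variables are positively correlated, now gives
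$$
\mathbb E_g[\ell_iF']\ge s\,\mathbb E_gF',\qquad
\mathbb E_g[\ell_i^{-p}F']\le\mathbb E\Big(\eta+\sum_a\alpha_ay_a\Big)^{-p}\,\mathbb E_gF'\quad(p>0).\tag{8}
$$

Our first lemma is the analogue, for these ensembles, of the depolarizing bound in Ref. [4, Prop. 2].

**Lemma 6.** *The total variation distance between $P_{0,\alpha}$ and $P_{\eta,\alpha}$ is at most $n^2\eta/(d\sum_a\alpha_a)$.*

*Proof.* Equation (8) gives $\partial_\eta\mathbb E_gF\le(n/s)\mathbb E_gF$. Equation (6) gives $\partial_\eta Z_n=nZ_{n-1}\ge nZ_n/(s(1+n/d))$. Thus $\partial_\eta\log P_{\eta,\alpha}(v)\le n^2/(sd)$ for every transcript. Integrating yields $P_{0,\alpha}\ge\exp\big(-n^2\eta/(d\sum_a\alpha_a)\big)P_{\eta,\alpha}$, which implies the claim. ∎

**Lemma 7.** *Fix an integer $h\ge2$, and put $t=2^{h-1}$, $L=2^{3h+2}$ and $p=8L(3h+4)$. Consider a continuously differentiable path of weights along which $s=1$, $\sum_a|\dot\alpha_a|\le1$, and $\sum_a\alpha_a^m$ is constant for $2\le m\le t$. Suppose that $\mathbb E(\eta+\sum_a\alpha_ay_a)^{-p}\le\beta^{-p}$ throughout, where $0<\beta\le1$. If $d$ is large enough in terms of $h$, and $\sqrt d\le n\le d^{h/(h+1)}$, then*
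$$
\|\dot P_{\eta,\alpha}\|_1\le C_h\,\beta^{-L}d^{1/8}\sqrt{n^{h+1}/d^h}.
$$

*Proof.* Constants $C$ depend only on $h$. Set
$$
\nu=n/d,\qquad\delta=d\nu^{h+1}\le1,\qquad\lambda=\beta^{-1}d^{1/(8L)}.
$$
We must show that $\|\dot P\|_1\le C\lambda^L\sqrt\delta$. Put $w_i=v_i/\ell_i$. For $A\subseteq[n]$, define the Hermitian matrices
$$
S_m^A=\sum_{i_1,\dots,i_m\in A\text{ distinct}}w_{i_1}\cdots w_{i_m},\qquad S_0^A=\mathbb I,\qquad S_m=S_m^{[n]}.
$$
Below, $\mathbb E$ refers to the joint law of the reweighted $g$ and the transcript. Given $g$ and the past, outcome $z$ has probability $\mu_z\operatorname{tr}[v_zW]/T$. Therefore, almost surely,
$$
\mathbb E[w_i\mid g,\text{past}]=\frac{\mathbb I}{dT}.\tag{9}
$$

*Step 1: a finite expansion.* We have $\partial_\eta F=F\operatorname{tr}S_1$ and $\partial_{\alpha_a}F=Fg_a^\dagger S_1g_a$. The matrix $FS_m$ is polynomial in $g$, and $\partial\ell_i/\partial\bar g_a=\alpha_av_ig_a$. Gaussian integration by parts thus gives
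$$
\mathbb E_g[Fg_a^\dagger S_mg_a]=\mathbb E_g[F\operatorname{tr}S_m]+\alpha_a\mathbb E_g[Fg_a^\dagger S_{m+1}g_a].
$$
Iterate up to length $L$. The terms with $m\le t$ cancel because $s$ and the first power sums are constant, leaving
$$
\mathbb E_g\dot F=\sum_{t<m<L}\Big(\sum_a\dot\alpha_a\alpha_a^{m-1}\Big)\mathbb E_g[F\operatorname{tr}S_m]+\sum_a\dot\alpha_a\alpha_a^{L-1}\mathbb E_g[Fg_a^\dagger S_Lg_a].
$$
By Eq. (7), $\|\dot P\|_1\le2\sum_vP_\tau(v)|\mathbb E_g\dot F|/Z_n$. Since $\alpha_a\le1$ and $\alpha_a\|g_a\|^2\le dT$,
$$
\|\dot P\|_1\le2\,\mathbb E\Big[\sum_{t<m<L}|\operatorname{tr}S_m|+dT\|S_L\|_2\Big].\tag{10}
$$

Both $|\operatorname{tr}S_m|$ and $\|S_m\|_2$ are at most the sum of $(\ell_{i_1}\cdots\ell_{i_m})^{-1}$ over distinct indices. By Eq. (7) and $Z_n\ge1$, the event $T<1/2$ contributes at most $Cdn^L2^{-n}\le C\sqrt\delta$ to Eq. (10). From now on, write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{T\ge1/2}]$. The indicator depends only on $g$, so Eq. (9) still applies.

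*Step 2: operator norms.* Let $X_i=\sum_{j\le i}w_j$ and $\Lambda=\|X_n\|$. Take independent $\xi_i=2e^{\mathrm i\phi_i}$, where $\phi_i$ has density $(1+\cos\phi)/2\pi$. Then $\mathbb E\,\xi_i=1$ and $\mathbb E\,\xi_i^j=0$ for $j\ge2$, so $S_m^A=\mathbb E_\xi(\sum_{i\in A}\xi_iw_i)^m$. Since the $w_i$ are positive, $\|\sum_{i\in A}\xi_iw_i\|\le2\Lambda$. Hence
$$
\|S_m^A\|\le(2\Lambda)^m.\tag{11}
$$

To bound $\Lambda$, expand $\operatorname{tr}(X_{i-1}+w_i)^p$. Because $v_i$ has rank one, Hölder's inequality bounds the trace of a word with $j\ge1$ factors $w_i$ by
$$
\ell_i^{-j}\operatorname{tr}[v_iX_{i-1}^{p-j}]\le\operatorname{tr}[w_iX_{i-1}^{p-1}]+\ell_i^{-p}.
$$
Equation (8) gives $\mathbb E\,\ell_i^{-p}\le\beta^{-p}$. Also $\operatorname{tr}X_{i-1}^{p-1}\le n+\operatorname{tr}X_n^p$, since $X_n$ has rank at most $n$. Summing over $i$ and using Eq. (9),
$$
\mathbb E'\operatorname{tr}X_n^p\le2^{p+1}\nu\,(n+\mathbb E'\operatorname{tr}X_n^p)+2^pn\beta^{-p}.
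$$
For large $d$ we have $2^{p+1}\nu\le1/2$, so $\mathbb E'\Lambda^p\le Cn\beta^{-p}$. It follows that, for $m\le L$,
$$
n\,\mathbb E'[\Lambda^{2m}\mathbf 1_{\Lambda>\lambda}]\le C\lambda^{2m}n^2d^{-3h-4}\le C\lambda^{2m}d\nu^{3h+3}.\tag{12}
$$

*Step 3: Hilbert–Schmidt norms.* This step and the next adapt the recursion of Ref. [6]. Let $b(m)$ be the number of binary digits of $m$, with $b(0)=0$. Let $Q_m=\max_A\mathbb E'\|S_m^A\|_2^2$, the maximum being over fixed sets. We claim that
$$
Q_m\le C\lambda^{2m}d\nu^{b(m)}\qquad(0\le m\le L).\tag{13}
$$
The case $m=0$ is clear.

For $i\in A$, let $\Delta_i$ collect the terms of $S_m^A$ whose largest index is $i$. Splitting $A\cap[i-1]$ uniformly at random into $A'$ and $A''$ gives
$$
\Delta_i=2^{m-1}\sum_{j+j'=m-1}\mathbb E_{A',A''}\,S_j^{A'}w_iS_{j'}^{A''}.
$$
Consider one product. Taking its adjoint if needed, assume $j'\ge j$, so that $j'\ge\lfloor m/2\rfloor$. When $\Lambda\le\lambda$, Eq. (11) gives
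$$
\|S_j^{A'}w_iS_{j'}^{A''}\|_2^2\le(2\lambda)^{2j}\lambda\,\operatorname{tr}[w_i(S_{j'}^{A''})^2].
$$
By Eq. (9), the last trace has $\mathbb E'$-expectation at most $2Q_{j'}/d$. When $\Lambda>\lambda$, the squared norm is at most $(2\Lambda)^{2m}$, because the product has rank at most one. Using Eq. (12), the induction hypothesis and $b(j')\ge b(m)-1$, we obtain
$$
\sum_i\mathbb E'\|\Delta_i\|_2^2\le C\lambda^{2m}d\nu^{b(m)}.
$$

By orthogonality of martingale differences, the same bound holds for the second moment of the sum of the centered $\Delta_i$. The conditional mean of $\Delta_i$ is $mS_{m-1}^{A\cap[i-1]}/(dT)$. The sum of these means has second moment at most $(2m\nu)^2Q_{m-1}$. Since $b(m-1)\ge b(m)-1$, Eq. (13) follows.

*Step 4: traces.* Let $c_m=\max_{i\le n}\mathbb E'|\operatorname{tr}S_m^{[i]}|$, so $c_0\le d$. The $i$th increment of the trace is $m\operatorname{tr}[w_iS_{m-1}^{[i-1]}]$. Its conditional mean is $m\operatorname{tr}S_{m-1}^{[i-1]}/(dT)$, and its square is at most $m^2\Lambda\operatorname{tr}[w_i(S_{m-1}^{[i-1]})^2]$. Splitting at $\Lambda=\lambda$ as in Step 3 gives
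$$
c_m\le2m\nu\,c_{m-1}+C\lambda^m\sqrt{d\nu^{1+b(m-1)}}.
$$
By induction,
$$
c_m\le C\lambda^m\Big(d\nu^m+\sqrt{d\nu^{1+b(m-1)}}\Big).
$$

For $t<m<L$, both $m$ and $1+b(m-1)$ are at least $h+1$, so $c_m\le C\lambda^L\sqrt\delta$. Finally, $b(L)=3h+3$, and $\mathbb E\,T^2\le C$ by Eq. (6). Cauchy–Schwarz and Eq. (13) give $\mathbb E'[dT\|S_L\|_2]\le C\lambda^L\delta^{3/2}$. Substituting into Eq. (10) proves the lemma. ∎

*Proof of Theorem 3, Parts 2 and 3.* In each case we give a rank-$r$ ensemble and an ensemble that is $\varepsilon$-far with probability $1-o(1)$. We show that their transcript laws are $o(1)$ apart in total variation, whereas a tester would separate them by $1/3-o(1)$. This also excludes testers using fewer copies, since extra copies can be ignored.

For Part 2, take $h=2$, so that $t=2$ and $L=256$, and let $n=\lceil d^{1/2+c}\rceil$. Use only two nonzero weights,
$$
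(\alpha_1,\alpha_2)=\frac{(\cos\theta,\sin\theta)}{\sqrt2},\qquad\eta=1-\alpha_1-\alpha_2.
$$
The sum $\alpha_1^2+\alpha_2^2$ is constant. At $\theta=0$ we have $\eta=1-1/\sqrt2>1/4$, so this ensemble is far from rank $r$.

Increase $\theta$ toward $\pi/4$ until $\eta=d^{-3c}$. Lemma 7 applies with $\beta=d^{-3c}$, and bounds the total variation along this path by
$$
O\big(d^{\,768c+1/8+3c/2-1/4}\big)=o(1).
$$
Now set $\eta$ to zero while holding $\alpha$ fixed. By Lemma 6, this costs $O(n^2d^{-3c}/d)=O(d^{-c})$. The resulting states have rank at most $2\le r$.

For Part 3, the assumption $r\ge2^{4h+8}$ ensures that $r-t>p$. Start from $\eta=0$ and distinct positive weights $\alpha_1,\dots,\alpha_t$ summing to $1/2$. Fix the other $r-t$ weights at $1/(2(r-t))$. A sum of more than $p$ independent unit exponentials has a finite negative $p$th moment, so we may take $\beta$ to be a constant independent of $d$.

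The Jacobian of the first $t$ power sums of $\alpha_1,\dots,\alpha_t$ is a rescaled Vandermonde matrix, hence invertible. There is therefore a short path, independent of $d$, along which their sum decreases while the power sums of orders $2,\dots,t$ stay fixed. Put $\eta=1-\sum_a\alpha_a$ and parametrize the path so that $\sum_a|\dot\alpha_a|\le1$. It ends at some $\eta_r>0$, and its endpoint is $\varepsilon$-far from rank $r$ for every $\varepsilon<\eta_r$.

With $n=\lceil d^{1-2/(h+1)}\rceil$, we have $n^{h+1}/d^h=O(1/d)$. Lemma 7 bounds the total variation between the endpoints by $O(d^{-3/8})$, which completes the proof. ∎
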